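\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathbb H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\I}{\mathbf I}
\newcommand{\one}{\mathbf 1}
\newcommand{\tp}{^{\mathrm T}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\tr}{\operatorname{tr}}

\title{Estimation of free energies from arbitrarily many short and adaptively biased simulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Enhanced sampling methods such as metadynamics produce many short trajectories. Each runs under a new bias chosen from earlier data, and each starts out of equilibrium. Wu and No\'e proved that their transition-matrix-based unbiasing (TMU) estimator is asymptotically normal for a fixed number $K$ of independent simulations whose total length $M$ tends to infinity. We allow $K$ to grow and the simulations to be chosen adaptively. For simulations of equal length, TMU is consistent if $K=o(M)$ and asymptotically normal if $K=o(M^{1/2})$. If the discretized dynamics is Markovian, $K=o(M^{3/4})$ suffices. All three conditions are sharp. We then construct an estimator that needs no condition on $K$. It converges at rate $M^{-1/2}$ from simulations of bounded length, each with its own unknown dynamics and starting state, and it has the limit law of TMU when the average length diverges, however slowly. The construction also covers non-Markovian dynamics with a nondegenerate finite latent chain. For Markov chains on $n$ states with positive transition probabilities, length $2n-2$ is enough, whereas at length $n-2$ no consistent estimator exists.
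\end{abstract}

\section{Introduction}

Free energies of metastable systems are usually computed from simulations in which an added potential lowers the barriers. Umbrella sampling \cite{TV} uses a list of potentials prepared in advance. Metadynamics \cite{LP} changes the potential every few steps according to where the system has been. In either case the bias must afterwards be removed from the data. The weighted histogram analysis method (WHAM) \cite{FS} does this under the assumption that every simulation has reached equilibrium.

Wu and No\'e \cite{WN} proposed to use transition counts instead. Their TMU estimator fits one reversible transition matrix to each simulation, with all matrices tied to a common free energy. Their main result \cite[Section 3.2]{WN} is that TMU is consistent and, for independent simulations, asymptotically normal, even if the discretized dynamics is not Markovian. The number $K$ of simulations is fixed there, and each becomes infinitely long. The experiments in \cite{WN} go well beyond this setting: they include metadynamics with $200$ dependent simulations of $10$ steps each.

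Later theory has not, to our knowledge, covered such data. The successors dTRAM \cite{dTRAM} and TRAM \cite{TRAM} are known to be asymptotically correct when data accumulate at each of a fixed number of thermodynamic states. Central limit theorems \cite{EMUS,Li} and finite-sample bounds \cite{Lee,Mic} for equilibrium reweighting concern biased distributions fixed in advance. The correction of N\"uske et al.\ \cite{Nuske} pools short trajectories of one and the same dynamics, and the limit theorems in \cite{JLZ} are for a particular metadynamics process.

When every simulation brings a new unknown transition matrix, we face an incidental parameter problem \cite{NS}. For $K$ strata of size $m$, profile likelihood generally needs $K=o(m)$, and a modification of it reaches $K=o(m^3)$ \cite{Sartori}. Bounded $m$ calls for exact moment conditions. These are the subject of functional differencing \cite{Bonhomme}, and they have been found for special models such as the dynamic logit \cite{HW}, but in general they need not exist.

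This paper determines what is possible for the free energy problem. Biases, dynamics and starting states may all depend on the past. For $K$ simulations of length $m$, the results are as follows.
\begin{enumerate}
\item TMU is consistent whenever $m\to\infty$, and asymptotically normal if $K=o(m)$. For Markovian simulations its first-order bias cancels, and $K=o(m^3)$ suffices with no modification (Theorem \ref{thm:tmu}). None of these conditions can be relaxed (Theorem \ref{thm:sharp}).
\item There are exactly centered estimating equations, which give convergence at rate $M^{-1/2}$ for \emph{every} $K$ once $m$ exceeds a constant. The resulting estimator has the limit law of TMU whenever $m\to\infty$ (Theorem \ref{thm:main}). This is our main result.
\item For Markovian simulations on $n$ states, the smallest usable length is of exact order $n$ (Lemma \ref{lem:rule} and Theorem \ref{thm:lower}).
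\end{enumerate}
Our estimating equations come from a signed substitute for a stopping rule that leaves an unknown chain in equilibrium. True stopping rules of this kind were given by Lov\'asz and Winkler \cite{LW} and by Propp and Wilson \cite{PW}, but their running time is unbounded, and Crank and Fill \cite{CF} showed that no interruptible one exists for a single trajectory. Signed weights make a bounded length possible. In the non-Markovian case we obtain them from the central polynomials of Formanek \cite{Formanek} and Razmyslov \cite{Razmyslov}.

\paragraph{Notation.}
We write $e_i$ for unit vectors, $G^+$ for the pseudoinverse, $Y^s=(Y+Y\tp)/2$, and $\le$ for the semidefinite order on symmetric matrices. Vectors and matrices indexed by a subset of the states are padded with zeros when they are added. The letter $c$ denotes positive constants that do not depend on $k$, $K$ or $M$. Limits are taken as $M\to\infty$.

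\section{Background}

Let $\cS=\{1,\dots,n\}$ and $\HH=\{V\in\mathbb R^n:\one\tp V=0\}$. The unknown free energy is $\bar V\in\HH$, and $\bar\pi_i\propto e^{-\bar V_i}$. The data are generated by repeating two steps for $k=1,\dots,K$.
\begin{description}
\item[Step 1.] Choose a set $\cS^k\subseteq\cS$ of at least two states, a bias $U^k$, a dynamics and a starting point. The choice may use all earlier simulations and additional randomness.
\item[Step 2.] Run $M_k\ge1$ steps and record $x^k_0,\dots,x^k_{M_k}\in\cS^k$.
\end{description}
An estimator may use $\cS^k$, $U^k$ and the trajectories, but not the dynamics. Let $\cF_{k-1}$ contain everything determined before Step 2 of simulation $k$. The numbers $K$ and $M_k$ are deterministic, with $\sum_kM_k=M$. The whole design may vary with $M$, while $n$ and $\bar V$ are fixed.

Let $p^k(V)$ be the distribution on $\cS^k$ proportional to $e^{-V_i-U_i^k}$, and put $p^k=p^k(\bar V)$ and $D^k=\diag(p^k)$. Let $A^k$ be the orthogonal projection onto the zero-sum vectors supported on $\cS^k$.

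\begin{assumption}[Detailed balance]\label{ass:T}
Simulation $k$ has an associated transition matrix $T^k$ on $\cS^k$, reversible with respect to $p^k$. All $T^k$ lie in a fixed compact set of irreducible aperiodic matrices.
\end{assumption}

\begin{assumption}[Overlap]\label{ass:overlap}
The smallest eigenvalue $\lambda_M$ of $\bar A_M=M^{-1}\sum_kM_kA^k$ on $\HH$ satisfies $1/\lambda_M=O_p(1)$.
\end{assumption}

\begin{assumption}[Latent dynamics]\label{ass:latent}
Given $\cF_{k-1}$, we have $x_t^k=f^k(y_t^k)$, where $y^k$ is a Markov chain with transition matrix $P^k$ and an arbitrary starting point. All $P^k$ lie in a fixed compact set of irreducible, aperiodic and reversible matrices of bounded size. The map $f^k$ sends the stationary distribution of $P^k$ to $p^k$, and $T^k$ is the one-step transition matrix of $x^k$ in equilibrium.
\end{assumption}

Assumption \ref{ass:latent} implies Assumption \ref{ass:T}. The simulations are called \emph{Markovian} if every $f^k$ is the identity. For example, Metropolis sampling with a fixed connected, symmetric and lazy proposal satisfies Assumption \ref{ass:latent} under any adaptive rule whose biases have bounded oscillation. No relation between the dynamics of different simulations is assumed.

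\section{Maximum likelihood estimation from many simulations}

\subsection{Profile likelihood}

Let $C^k$ be the matrix of transition counts of simulation $k$. For a nonnegative matrix $C$, put
\[
\Lambda(C,v)=\max\Big\{\sum_{i,j}C_{ij}\log T_{ij}:\ T\text{ stochastic},\ e^{-v_i}T_{ij}=e^{-v_j}T_{ji}\Big\}.
\]
The TMU estimate $\tilde V$ is any maximizer over $\HH$ of $L(V)=\sum_k\Lambda(C^k,V+U^k)$. Our convergence statements include its existence with probability tending to one.

For $T$ as in Assumption \ref{ass:T}, with stationary distribution $p$, write $D=\diag(p)$, $X=DT$, and
\[
\cI(T)=D(\I-T)(\I+T)^{-1},\qquad X[h]_{ij}=\tfrac12X_{ij}(h_i+h_j).
\]
The matrix $\cI^k=\cI(T^k)$ is symmetric. By the spectral theorem and compactness, $c^{-1}A^k\le\cI^k\le cA^k$. Hence $\cI_M=M^{-1}\sum_kM_k\cI^k$ has an $O_p(1)$ inverse on $\HH$ under Assumption \ref{ass:overlap}.

\begin{lemma}\label{lem:profile}
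The function $\Lambda(C,\cdot)$ is concave, invariant under addition of constants, and Lipschitz in the maximum norm with constant $2\sum_{i,j}C_{ij}$.

There is $\rho>0$ with the following property. For each $T$ in the compact set of Assumption \ref{ass:T}, there is a smooth function $G(Y,\delta)$ on $\{\|Y-X\|<\rho,\ \|\delta\|<\rho\}$, with derivatives of each order bounded uniformly in $T$, that equals $\nabla_\delta\Lambda(Y,-\log p+\delta)$ for nonnegative $Y$. It satisfies
\begin{equation}\label{eq:G1}
\nabla_\delta G(X,0)=-\cI(T),\qquad G(Y,0)=(Y-Y^s)\one+G(Y^s,0).
\end{equation}
For small $h$ and small symmetric $\Delta_0$ with $\Delta_0\one=0$,
\begin{equation}\label{eq:G2}
G(X+\Delta_0,0)=0,\qquad G(X+X[h],0)=-\tfrac12(D-X)h .
\end{equation}
\end{lemma}
\begin{proof} See Appendix \ref{app:profile}. \end{proof}

The concavity and the dual equations used in the proof go back to \cite{dTRAM,TWN}. What matters here is \eqref{eq:G2}: the score is exactly linear along each of two complementary subspaces. For a reversible Markov chain, the fluctuations of the counts in these subspaces turn out to be asymptotically uncorrelated, so the quadratic term of the score has mean zero to leading order. This is a relative of parameter orthogonality in the sense of Cox and Reid \cite{CR}.

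\subsection{Convergence analysis}

Put $X^k=D^kT^k$ and $\varepsilon_k=\|C^k/M_k-X^k\|$, and define
\begin{equation}\label{eq:s}
s_k=\big(\I+(T^k)\tp\big)^{-1}\sum_{t=1}^{M_k}\big((T^k)\tp e_{x^k_{t-1}}-e_{x^k_t}\big).
\end{equation}
This is a linear function of $C^k-M_kX^k$. We begin with a result that needs no model for the dynamics.

\begin{theorem}\label{thm:general}
Let Assumptions \ref{ass:T} and \ref{ass:overlap} hold.
\begin{enumerate}
\item If $\sum_kM_k\varepsilon_k=o_p(M)$, then $\tilde V\stackrel p\to\bar V$.
\item If $\sum_kM_k\varepsilon_k^2=o_p(\sqrt M)$ and $\sum_ks_k=O_p(\sqrt M)$, then
\[
\sqrt M(\tilde V-\bar V)=\cI_M^+M^{-1/2}\sum_ks_k+o_p(1).
\]
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix \ref{app:general}. \end{proof}

\begin{remark}
The normality theorem of \cite{WN} is the special case of fixed $K$. Its hypotheses make each $T^k$ irreducible and aperiodic, and its identifiability condition gives overlap. Its central limit assumption on the counts gives both conditions of part 2. The fitted transition matrices are smooth functions of $(C^k/M_k,\tilde V)$ by Appendix \ref{app:profile}, so their normality follows too. The conditions in \cite{WN} on the Hessian and on the speed of convergence of $M_k/M$ are not needed, and independence can be replaced by joint asymptotic normality of the counts.
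\end{remark}

Under Assumption \ref{ass:latent} we have $s_k=N_k+O(1)$, where $N_k$ is a sum of $M_k$ bounded martingale differences (Lemma \ref{lem:moments}). Let $\Omega^k$ be their covariance in equilibrium, and put
\[
\xi_M=M^{-1/2}\sum_kN_k,\qquad\Omega_M=M^{-1}\sum_kM_k\Omega^k .
\]

\begin{theorem}\label{thm:tmu}
Let Assumptions \ref{ass:overlap} and \ref{ass:latent} hold, and let $K=o(M)$.
\begin{enumerate}
\item $\tilde V\stackrel p\to\bar V$.
\item Suppose that $K=o(\sqrt M)$, or that the simulations are Markovian and $\sum_k1/M_k=o(\sqrt M)$. Then $\sqrt M(\tilde V-\bar V)=\cI_M^+\xi_M+o_p(1)$.
\item If $\cI_M$ and $\Omega_M$ converge in probability to constant matrices $\cI$ and $\Omega$, then $\cI_M^+\xi_M\stackrel d\to\mathcal N(0,\cI^+\Omega\cI^+)$. For Markovian simulations $\Omega=\cI$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix \ref{app:tmu}. \end{proof}

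If all lengths equal $m$, the condition $\sum_k1/M_k=o(\sqrt M)$ reads $K=o(m^3)$, that is, $K=o(M^{3/4})$.

\subsection{Sharpness}

\begin{theorem}\label{thm:sharp}
Let $n=2$, $\bar V=U^k=0$ and $M_k=m$, and write $\tilde\delta=\tilde V_2-\tilde V_1$. In parts 1 and 2, let the simulations be Markovian, with $x_0^k=1$ and all transition probabilities equal to $1/2$.
\begin{enumerate}
\item For every fixed $m\ge5$ there is $\delta_0<0$ such that $\Pr(\tilde\delta\le\delta_0)\to1$.
\item If $m\to\infty$ and $K/m^3\to\gamma<\infty$, then $\sqrt M\,\tilde\delta\stackrel d\to\mathcal N(-2\sqrt\gamma,4)$.
\item There are a four-state latent chain and a starting point for which $\sqrt M\,\tilde\delta$ has a normal limit with nonzero mean whenever $K/m\to\gamma\in(0,\infty)$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix \ref{app:sharp}. \end{proof}

\begin{remark}
WHAM does not share the exponent $3/4$. With $U^k=0$ it returns the pooled histogram. For a symmetric two-state chain with second eigenvalue $\theta\in(0,1)$, started in state $1$, the bias of that histogram is $(2m)^{-1}\sum_{t=1}^m\theta^t$. This is $o(M^{-1/2})$ only if $K=o(M^{1/2})$.
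\end{remark}

\section{Exactly centered estimation}

Theorem \ref{thm:sharp} shows that a different estimator is needed for short simulations. We build one from statistics whose expectation is exactly proportional to $p^k$, whatever the dynamics and the starting point.

\subsection{Equilibrating rules}

A \emph{rule} of length $\ell$ is a family of real functions $w_t(x_0,\dots,x_t)$, $0\le t\le\ell$, with $\sum_t|w_t|\le1$ along every path. It is \emph{equilibrating} for a latent chain $(P,f)$ with stationary distribution $\mu$ if, for all latent states $y$ and $z$,
\begin{equation}\label{eq:rule}
\sum_{t=0}^{\ell}\E_y\big[w_t(x_0,\dots,x_t)\,1_{y_t=z}\big]=a(y)\,\mu_z,\qquad a(y)>0 .
\end{equation}
We call $a$ the \emph{gain}. For example, take a two-state Markov chain started in $1$, and give the paths $12$, $121$ and $112$ the weights $\frac12$, $\frac12$ and $-\frac12$. The left side of \eqref{eq:rule} is then the vector $\frac12T_{12}(T_{21},T_{12})$, which is proportional to the stationary distribution.

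\begin{lemma}\label{lem:rule}
Fix a set of $n'\ge2$ observed states. For each of the following classes of irreducible reversible chains, one rule is equilibrating for the whole class, with a gain that is continuous in $P$.
\begin{enumerate}
\item All Markov chains on these states, with $\ell=3n'-4$.
\item Those with positive off-diagonal transition probabilities, with $\ell=2n'-2$.
\item All latent chains on exactly $d$ states such that $P$ and the projections $E_i=\diag(1_{f(y)=i})$ generate the algebra of all $d\times d$ matrices. Here $\ell$ depends only on $d$ and $n'$.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix \ref{app:rule}. \end{proof}

The condition in part 3 holds, for instance, for every irreducible nearest-neighbor chain on a line cut into at least two intervals. Indeed, $E_iPE_{i+1}$ and $E_{i+1}PE_i$ are then nonzero multiples of matrix units, and multiplication by the tridiagonal blocks $E_iPE_i$ generates the other matrix units.

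\begin{assumption}\label{ass:rule}
There are constants $\ell\ge1$ and $c_0>0$ such that $M_k\ge\ell$ for all $k$. For each simulation, a rule of length $\ell$ is known before it starts, and this rule is equilibrating for $(P^k,f^k)$ with gain at least $c_0$.
\end{assumption}

By Lemma \ref{lem:rule} and compactness, this assumption holds for \emph{all} Markovian simulations satisfying Assumption \ref{ass:latent} with $M_k\ge3n-4$. It also holds for sufficiently long simulations from a compact subset of class 2 or class 3. The estimator does not use $c_0$.

\subsection{Estimation algorithm}

A single application of a rule would waste most of a long simulation. We therefore apply it repeatedly, with weights that add up to nearly one. In Steps 1 and 2 we drop the index $k$ and set
\[
m=M_k,\qquad R=\lfloor(m/\ell)^{1/10}\rfloor,\qquad b=(R^4-R)\ell,\qquad\nu=m-R^4\ell+1 .
\]
\begin{description}
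\item[Step 1.] Let $\hat T$ be the row-normalized symmetrized count matrix of $x_0,\dots,x_b$. Put $W=\cI(\hat T)$ if this is defined and $R^{-1}A\le\cI(\hat T)\le RA$. Otherwise put $W=A$.

\item[Step 2.] For $u=1,\dots,R$, let $t_u=b+(u-1)\ell$ and
\[
w_{u,t}=R^{-1/2}w_t(x_{t_u},\dots,x_{t_u+t}),\qquad\sigma_u=\sum_{t=0}^\ell w_{u,t}.
\]
With $\omega_u=\prod_{v<u}(1-\sigma_v)$, form the signed histogram
\[
J=\sum_{u=1}^R\omega_u\sum_{t=0}^\ell w_{u,t}\sum_{j=0}^{\nu-1}e_{x_{t_u+t+j}} .
\]

\item[Step 3.] With $q^k=p^k(0)$, solve the linear system $B\pi=0$, $\one\tp\pi=1$, where
\[
B=\frac1M\sum_k\Big(J^k(q^k)\tp-(\one\tp J^k)\diag(q^k)\Big).
\]
Let $V^0\in\HH$ be the free energy of the solution. If there is no unique positive solution, put $V^0=0$.

\item[Step 4.] With $\psi_k(V)=-W^k\diag(p^k(V))^{-1}J^k$ and $\Psi=\sum_k\psi_k$, return
\[
V^*=V^0-\big(\nabla\Psi(V^0)\big)^+\Psi(V^0).
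\]
\end{description}
Step 3 is an eigenvector problem in the spirit of \cite{EMUS}, and Step 4 is one Newton step.

\subsection{Convergence analysis}

Put
\[
H_M=-\frac1M\sum_k\E[\nabla\psi_k(\bar V)\mid\cF_{k-1}],\qquad
\Sigma_M=\frac1M\sum_k\E[\psi_k(\bar V)\psi_k(\bar V)\tp\mid\cF_{k-1}] .
\]

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:overlap}, \ref{ass:latent} and \ref{ass:rule} hold, with no restriction on $K$.
\begin{enumerate}
\item $\E[\psi_k(\bar V)\mid\cF_{k-1}]=0$ for every $k$, and
\[
\sqrt M(V^*-\bar V)=H_M^+M^{-1/2}\Psi(\bar V)+o_p(1)=O_p(1).
\]
\item If $H_M$ and $\Sigma_M$ converge in probability to constant matrices $H$ and $\Sigma$, then $\sqrt M(V^*-\bar V)\stackrel d\to\mathcal N(0,H^+\Sigma H^+)$.
\item If $K=o(M)$, then $\sqrt M(V^*-\bar V)=\cI_M^+\xi_M+o_p(1)$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix \ref{app:main}. \end{proof}

Thus $V^*-\tilde V=o_p(M^{-1/2})$ wherever part 2 of Theorem \ref{thm:tmu} applies. The same expansion holds for $V^*$ on the whole range $K=o(M)$, and the rate $M^{-1/2}$ persists when $K$ is proportional to $M$.

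\subsection{Necessary simulation length}

A lower bound on $M_k$ is needed even if every simulation is arbitrarily close to independent sampling.

\begin{theorem}\label{thm:lower}
Let $n\ge3$, $\cS^k=\cS$, $U^k=0$ and $M_k\le n-2$. Let the starting states be chosen by any rule based on the observed past. Fix $\bar V\in\HH$ and $\eta>0$. For every $V'\in\HH$ close enough to $\bar V$, there are two Markovian designs, with free energies $\bar V$ and $V'$, under which the data have the same law for every $K$. Both designs draw their transition matrices from finite sets of positive reversible matrices that are entrywise within $\eta$ of $\one\bar\pi\tp$. In particular, no estimator is consistent.
\end{theorem}
\begin{proof} See Appendix \ref{app:lower}. \end{proof}

In these designs the law of $T^k$ depends on $x_0^k$, as Step 1 permits. If all simulations start in one state, the $T^k$ are independent and identically distributed.

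\section{Conclusions}

The limit theory of TMU extends to adaptively chosen simulations whose number grows, up to the sharp thresholds $M^{1/2}$ in general and $M^{3/4}$ for Markovian dynamics. Exactly centered equations remove these thresholds without changing the limit law. Free energies can then be estimated at the parametric rate from simulations of bounded length, such as metadynamics with a fixed deposition interval and bounded biases.

Several limitations remain. For positive transition matrices we locate the smallest usable length only between $n-1$ and $2n-2$. In the non-Markovian case the centered estimator needs the number of latent states and the nondegeneracy condition of Lemma \ref{lem:rule}. Our rules are defined by enumeration and their gains can be extremely small, so Theorem \ref{thm:main} establishes what is statistically possible and does not yet give a practical method for large $n$. We have not carried out numerical experiments.

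\appendix

\section{Proof of Lemma \ref{lem:profile}}\label{app:profile}

\paragraph{Part (1).}
We may allow row sums at most one in the definition of $\Lambda$, because a deficit can be added to the diagonal. If $T$ and $T'$ are feasible for $v$ and $v'$, then by H\"older's inequality the matrix $T_{ij}^\theta(T'_{ij})^{1-\theta}$ is feasible for $\theta v+(1-\theta)v'$. This proves concavity. The matrix $T_{ij}\exp(\delta_i-\max_l\delta_l)$ is feasible for $v+\delta$, which proves the Lipschitz bound. Invariance is immediate.

\paragraph{Part (2).}
Put $q_i=p_ie^{-\delta_i}$ and consider the equations
\begin{equation}\label{eq:dual}
\sum_j\frac{2Y^s_{ij}}{\lambda_i+\lambda_j}=q_i .
\end{equation}
At $(Y,\delta)=(X,0)$ they are solved by $\lambda=\one$. The Jacobian in $\lambda$ is then $-(D+X)/2$, whose inverse is uniformly bounded by aperiodicity and compactness. The implicit function theorem gives a smooth solution $\lambda>0$, unique near $\one$, on a ball of uniform radius and with uniformly bounded derivatives. Define
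\[
G(Y,\delta)=Y\one-\diag(q)\lambda .
\]

Let $Y$ be nonnegative. The matrix $Z_{ij}=2Y^s_{ij}/(\lambda_i+\lambda_j)$ is symmetric with row sums $q$. It is the unique maximizer of $\sum_{i,j}(Y^s_{ij}\log Z_{ij}-\frac12(\lambda_i+\lambda_j)Z_{ij})$ over nonnegative matrices. The subtracted sum equals $\lambda\tp q$ for every symmetric matrix with row sums $q$. Hence $\diag(q)^{-1}Z$ is the optimal transition matrix, and
\[
\Lambda(Y,-\log p+\delta)=\sum_{i,j}Y^s_{ij}\log Z_{ij}-\sum_i(Y\one)_i\log q_i .
\]
The differential in $\delta$ of the first sum is $\sum_{i,j}\frac12(\lambda_i+\lambda_j)\,dZ_{ij}=\lambda\tp dq$. So the gradient is $G$.

\paragraph{Part (3).}
Differentiating \eqref{eq:dual} at $(X,0)$ gives $\nabla_\delta\lambda=2(\I+T)^{-1}$. Hence $\nabla_\delta G=D-2D(\I+T)^{-1}=-\cI(T)$. The second identity in \eqref{eq:G1} holds because $\lambda$ depends on $Y$ only through $Y^s$. Finally, at $\delta=0$, \eqref{eq:dual} is solved by $\lambda=\one$ for $Y=X+\Delta_0$, and by $\lambda=\one+h$ for $Y=X+X[h]$. Since $X[h]\one=\frac12(D+X)h$, this gives \eqref{eq:G2}.

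\section{Proof of Theorem \ref{thm:general}}\label{app:general}

\paragraph{Part (1).}
We first identify the linear term of the score, dropping the index $k$. Every symmetric matrix $\Delta$ has a unique decomposition
\begin{equation}\label{eq:split}
\Delta=\Delta_0+X[h],\qquad\Delta_0\one=0,\qquad h=2(D+X)^{-1}\Delta\one .
\end{equation}
By \eqref{eq:G2}, the derivative of $G(\cdot,0)$ at $X$ in direction $\Delta$ is $-\Gamma\Delta\one$, where
\[
\Gamma=(D-X)(D+X)^{-1}=(\I-T\tp)(\I+T\tp)^{-1}=\cI(T)D^{-1},\qquad\Gamma p=0 .
\]
By \eqref{eq:G1}, the linear term in the Taylor expansion of $M_kG(C/M_k,0)$ is therefore
\begin{equation}\label{eq:linear}
\tfrac12(C\one-C\tp\one)-\tfrac12\Gamma(C\one+C\tp\one)=(\I+T\tp)^{-1}(T\tp C\one-C\tp\one)=s_k .
\end{equation}
Put $g_k=M_kG(C^k/M_k,0)$ if $\varepsilon_k<\rho$, and $g_k=0$ otherwise. Then $g_k\in\HH$ and
\begin{equation}\label{eq:gs}
\|g_k\|\le cM_k\varepsilon_k,\qquad\|g_k-s_k\|\le cM_k\varepsilon_k^2 .
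\end{equation}
For $\varepsilon_k\ge\rho$, the second bound follows from $\|s_k\|\le cM_k\varepsilon_k$.

\paragraph{Part (2).}
Let $\mathcal E_M=\sum_kM_k1_{\varepsilon_k\ge\rho}$. Use Taylor's theorem when $\varepsilon_k<\rho$, and the Lipschitz bound otherwise. For $\|\delta\|<\rho$ this gives
\begin{multline}\label{eq:quad}
\Big|L(\bar V+\delta)-L(\bar V)-\delta\tp\sum_kg_k+\frac M2\delta\tp\cI_M\delta\Big|\\
\le c\Big(\mathcal E_M\|\delta\|+\|\delta\|^2\sum_kM_k\varepsilon_k+M\|\delta\|^3\Big).
\end{multline}
If $\sum_kM_k\varepsilon_k=o_p(M)$, then $\mathcal E_M$ and $\sum_kg_k$ are $o_p(M)$. For every sufficiently small fixed $r$, we then have $L(\bar V+\delta)<L(\bar V)$ on the sphere $\|\delta\|=r$ in $\HH$, with probability as close to one as desired. By concavity, maximizers exist and lie inside the sphere. This proves the first claim.

\paragraph{Part (3).}
Suppose that
\begin{equation}\label{eq:three}
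\mathcal E_M=o_p(\sqrt M),\qquad\sum_kM_k\varepsilon_k=o_p(M),\qquad\sum_kg_k=O_p(\sqrt M).
\end{equation}
For $\delta=h/\sqrt M$, the right side of \eqref{eq:quad} is $o_p(1)$ uniformly for bounded $h$. The approximating quadratic has its maximum at $h_M=\cI_M^+M^{-1/2}\sum_kg_k=O_p(1)$. On a sphere of fixed radius $r$ about $h_M$, it is lower by at least $c\lambda_Mr^2$. By concavity again (the standard argument of \cite{HP}),
\begin{equation}\label{eq:argmax}
\sqrt M(\tilde V-\bar V)=\cI_M^+M^{-1/2}\sum_kg_k+o_p(1).
\end{equation}
Under the hypotheses of the second claim, \eqref{eq:three} follows from $\mathcal E_M\le\rho^{-2}\sum_kM_k\varepsilon_k^2$, the Cauchy--Schwarz inequality and \eqref{eq:gs}. By \eqref{eq:gs} we may also replace $g_k$ by $s_k$ in \eqref{eq:argmax}.

\section{Proof of Theorem \ref{thm:tmu}}\label{app:tmu}

\begin{lemma}\label{lem:moments}
Let $y$ be a chain from the compact set in Assumption \ref{ass:latent}, with any starting point. Let $\phi,\phi',\phi''$ be functions of two consecutive states, bounded by one and with mean zero in equilibrium. Put $Z=\sum_{t=1}^m\phi(y_{t-1},y_t)$, and define $Z',Z''$ likewise. Then $Z$ differs by at most $c$ from a martingale with increments bounded by $c$, and for every $q\ge1$,
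\[
\E|Z|^q\le c_qm^{q/2},\qquad|\E ZZ'-m\,\Omega(\phi,\phi')|\le c,\qquad|\E ZZ'Z''|\le cm ,
\]
where $\Omega(\phi,\phi')$ does not depend on the starting point.
\end{lemma}

\begin{proof}
By compactness, $P^t$ converges to $\one\mu\tp$ at a uniform geometric rate. Put $\bar\phi(y)=\sum_zP_{yz}\phi(y,z)$ and $u=\sum_{t\ge0}P^t\bar\phi$, so that $u$ is bounded. The variables $\eta_t=\phi(y_{t-1},y_t)+u(y_t)-u(y_{t-1})$ are martingale differences. With $\zeta_t=\eta_1+\dots+\eta_t$ we have $Z=\zeta_m+u(y_0)-u(y_m)$. Azuma's inequality gives the first bound.

For every bounded function $\varphi$,
\begin{equation}\label{eq:cov}
|\E\,\zeta_t\varphi(y_t)|\le\sum_{j\le t}\big|\E\,\eta_j\big(P^{t-j}\varphi(y_j)-\mu\tp\varphi\big)\big|\le c\|\varphi\|_\infty .
\end{equation}
We have $\E\zeta_m\zeta'_m=\sum_t\E\eta_t\eta'_t=m\,\Omega(\phi,\phi')+O(1)$, where $\Omega(\phi,\phi')$ is the equilibrium mean of $\eta_t\eta_t'$. The boundary terms contribute $O(1)$ by \eqref{eq:cov}.

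Now expand the increment of $\zeta_t\zeta'_t\zeta''_t$. Terms with one factor $\eta$ have mean zero. Terms with two have bounded mean by \eqref{eq:cov}, and the term with three is bounded. So $\E\zeta_m\zeta'_m\zeta''_m=O(m)$. The boundary terms contribute $O(m)$ by the second moment bound.
\end{proof}

Write $\E_k=\E[\,\cdot\mid\cF_{k-1}]$. The lemma gives $\E_k\varepsilon_k^q\le c_qM_k^{-q/2}$ and the decomposition $s_k=N_k+O(1)$.

\paragraph{Part (1).}
We have $\E\sum_kM_k\varepsilon_k\le c\sqrt{KM}=o(M)$, which gives consistency. Also $\E\|\xi_M\|^2\le c$. If $K=o(\sqrt M)$, then $\sum_kM_k\varepsilon_k^2$ and $\sum_k(s_k-N_k)$ are both $O_p(K)=o_p(\sqrt M)$, and Theorem \ref{thm:general} gives the expansion.

\paragraph{Part (2).}
Let the simulations be Markovian. The terms of \eqref{eq:s} are then martingale differences, so $N_k=s_k$. We claim that
\begin{equation}\label{eq:bias}
\|\E_k(g_k-s_k)\|\le c/M_k .
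\end{equation}
Drop the index $k$, and put $m=M_k$ and $\Delta=C^s/m-X$. Let $Q_2$ and $Q_3$ be the quadratic and cubic Taylor terms of $G(X+\Delta,0)$. Then
\begin{equation}\label{eq:taylor}
\|g-s-mQ_2(\Delta)-mQ_3(\Delta)\|\le cm\varepsilon^4 .
\end{equation}
This also holds for $\varepsilon\ge\rho$, since every term is $O(m)$. By Lemma \ref{lem:moments}, the means of $m\varepsilon^4$ and $mQ_3(\Delta)$ are $O(1/m)$.

By \eqref{eq:G2}, $Q_2$ vanishes on both subspaces of the decomposition \eqref{eq:split}. It is therefore bilinear in $(\Delta_0,h)$. Let $\Pi$ be the linear map $\Delta\mapsto\Delta_0$. Since $X=X[\one]$, we have
\[
m\Delta_0=\sum_t\phi(x_{t-1},x_t),\qquad\phi(i,j)=\Pi\big((e_ie_j\tp)^s\big).
\]
The function $\phi$ is symmetric, and
\[
\sum_jT_{ij}\phi(i,j)=\Pi\big(X[e_i/p_i]\big)=0 .
\]
In equilibrium, $\phi(x_{t-1},x_t)$ thus has conditional mean zero given $(x_j)_{j\le t-1}$. By reversibility and symmetry, it also has conditional mean zero given $(x_j)_{j\ge t}$. It is therefore uncorrelated with every function of a single $x_j$.

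The vector $mh$ is a centered sum of such functions, so the constant $\Omega$ of Lemma \ref{lem:moments} vanishes for each entry of $m\Delta_0$ paired with each entry of $mh$. For an arbitrary starting point, the mean of their product is then $O(1)$. Thus $m\E_kQ_2(\Delta)=O(1/m)$, and \eqref{eq:bias} follows.

By \eqref{eq:gs}, $\E_k\|g_k-s_k\|^2\le c$. Hence
\[
\sum_k(g_k-s_k)=O_p\Big(\sum_k1/M_k+\sqrt K\Big)=o_p(\sqrt M).
\]
Moreover, $\E\mathcal E_M\le c\sum_kM_k\E\varepsilon_k^4\le c\sum_k1/M_k$. So \eqref{eq:three} holds, and \eqref{eq:argmax} gives the expansion.

\paragraph{Part (3).}
We use the martingale central limit theorem \cite[Chapter 3]{HH} in the following form. If the increments of a martingale array are bounded by constants tending to zero, and their conditional covariances sum to $\Omega+o_p(1)$ with $\Omega$ constant, then the sums converge in law to $\mathcal N(0,\Omega)$.

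Order the $M$ increments of $\xi_M$ chronologically. Each is at most $c/\sqrt M$. By Lemma \ref{lem:moments}, their conditional covariances sum to $\Omega_M+O_p(M^{-1}\sum_k\sqrt{M_k})=\Omega+o_p(1)$. By overlap, $\cI$ is nonsingular on $\HH$, so $\cI_M^+\stackrel p\to\cI^+$. This gives the limit law. In the Markovian case $T\tp D=DT$, and therefore
\[
\Omega^k=(\I+T\tp)^{-1}(D-T\tp DT)(\I+T)^{-1}=\cI(T).
\]

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

\paragraph{Part (1).}
Let $F(\delta)$ be the profile log-likelihood of one simulation at $V=(-\delta/2,\delta/2)$, and let $F'_-$ be its left derivative at $0$. Write $T_{12}=ae^{-\delta/2}$ and $T_{21}=ae^{\delta/2}$. The number of switches $r=C_{12}+C_{21}$ is binomial with parameters $m$ and $1/2$. For $0<r<m$ the maximizer at $\delta=0$ is the interior point $a=r/m$, so
\[
F'_-=\frac{C_{21}-C_{12}}2+\frac{r\,(C_{11}-C_{22})}{2(m-r)} .
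\]
The formula also holds for $r=0$, where $F\equiv0$.

Given $r$, the $m-r$ holding steps are distributed exchangeably over the $r+1$ sojourns. So $\E[C_{11}-C_{22}\mid r]$ is $(m-r)/(r+1)$ for even $r$ and $0$ for odd $r$. For $r<m$ we obtain
\[
\E[F'_-\mid r]=\frac{(-1)^r}2-\frac{1_{r\text{ even}}}{2(r+1)} .
\]
For $r=m$ we have $F(\delta)=C_{12}\min(0,-\delta)+C_{21}\min(0,\delta)$ and $F'_-=\lfloor m/2\rfloor$. This exceeds the last expression by an amount in $[0,m/2]$. Since $\E(-1)^r=0$ and $\E[1_{r\text{ even}}/(r+1)]=1/(m+1)$,
\begin{equation}\label{eq:mean}
0\le\E F'_-+\frac1{2(m+1)}\le\frac m{2^{m+1}} .
\end{equation}
For $m\ge5$ we have $m(m+1)<2^m$, so $\E F'_-<0$. Choose $\delta_1<\delta_0<0$ with $\E F(\delta_1)>\E F(\delta_0)$. The law of large numbers and concavity give $\Pr(\tilde\delta\le\delta_0)\to1$.

\paragraph{Part (2).}
By eighth moments, $\Pr(\varepsilon_k\ge\rho)\le cm^{-4}$, so $\E\mathcal E_M=O(1)$. Let $g'_k=(g_{k,2}-g_{k,1})/2$, and define $s'_k$ likewise. On $\{\varepsilon_k<\rho\}$ we have $g'_k=F'_-$, and always $|F'_-|\le cm$. Thus \eqref{eq:mean} gives $\E g'_k=-1/(2(m+1))+O(m^{-3})$.

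Here $s'_k$ is a sum of $m$ independent uniform signs divided by two, and $g'_k-s'_k$ has bounded variance. Therefore $M^{-1/2}\sum_kg'_k\stackrel d\to\mathcal N(-\sqrt\gamma/2,1/4)$. The information per step for $\delta$ is $1/4$, so \eqref{eq:argmax} proves the claim.

\paragraph{Part (3).}
Let $P$ move to each neighbor on the path $1,2,3,4$ with probability $1/4$, and hold otherwise. Let $f$ merge $\{1,2\}$ and $\{3,4\}$. Then $z=(1,-1)\tp$ is an eigenvector of $T$ with eigenvalue $\theta=3/4$. The function $u=\sum_{t\ge0}P^t(z\circ f)$ solves $(\I-P)u=z\circ f$, so $u(1)-u(2)=4$. From a starting point $y\in\{1,2\}$, \eqref{eq:s} gives
\[
\E_y\,z\tp s_k\to\frac{1-(1-\theta)u(y)}{1+\theta}.
\]
These two limits differ. By \eqref{eq:taylor} and Lemma \ref{lem:moments}, $\E_y(g_k-s_k)$ has a limit that does not depend on $y$.

For one of the two starting points, $\E_yg_k$ therefore tends to a nonzero vector $\beta\in\HH$. As $g_k-s_k$ has bounded variance, $M^{-1/2}\sum_kg_k=\xi_M+\sqrt\gamma\,\beta+o_p(1)$. Since $\E\mathcal E_M\le cK/m$, \eqref{eq:argmax} applies and proves the claim.

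\section{Proof of Lemma \ref{lem:rule}}\label{app:rule}

For an irreducible reversible $P$, the adjugate of $\I-P$ satisfies
\begin{equation}\label{eq:adj}
\adj(\I-P)=\tau\,\one\mu\tp,\qquad\tau=\prod_{j\ge2}(1-\theta_j)>0,
\end{equation}
where $1=\theta_1>\theta_2\ge\cdots$ are the eigenvalues of $P$. We express a positive multiple of this matrix through path probabilities. The weights are then divided by a constant to make $\sum_t|w_t|\le1$.

\paragraph{Part (1).}
Let $P=T$, and write $T^\gamma$ for the product of the transition probabilities along a walk $\gamma$. The Leibniz expansion gives
\[
\adj(\I-T)_{ij}=\sum_{\eta,\mathcal C}(-1)^{|\mathcal C|}\,T^\eta\prod_{\beta\in\mathcal C}T^\beta .
\]
Here $\eta$ is a self-avoiding path from $i$ to $j$, and $\mathcal C$ is a set of disjoint directed cycles, loops included, that avoid $\eta$. Together they have at most $n'-1$ edges.

Let $\gamma$ be a walk of $r$ steps that visits every state, and let $i$ be its endpoint. Insert each cycle of $\mathcal C$ into $\gamma$ at the first visit to the smallest state of that cycle, and append $\eta$. The result is a walk to $j$ of at most $r+n'-1$ steps, with probability $T^\gamma T^\eta\prod_\beta T^\beta$.

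Define $w_t(x_0,\dots,x_t)$ as the sum of $(-1)^{|\mathcal C|}$ over all triples $(\gamma,\eta,\mathcal C)$ that produce $x_0,\dots,x_t$. By \eqref{eq:adj}, identity \eqref{eq:rule} holds with
\[
a(x)=\tau\,\Pr\nolimits_x(\text{all states are visited by time }r).
\]
Traversing a spanning tree shows that this is positive for $r=2n'-3$. If all off-diagonal entries are positive, $r=n'-1$ suffices. This settles classes 1 and 2.

\paragraph{Part (2).}
We use the following theorem \cite{Formanek,Razmyslov,DF}. For every $d$ there is a multilinear polynomial $g_0(Z_1,\dots,Z_r)$ in noncommuting variables whose values on real $d\times d$ matrices are scalar matrices, not all zero. Substitute for $Z_1$ the Capelli polynomial
\[
\sum_\sigma\operatorname{sgn}(\sigma)\,Y_0X_{\sigma(1)}Y_1\cdots X_{\sigma(d^2)}Y_{d^2}.
\]
This polynomial takes every matrix unit as a value: let the $X_j$ be the $d^2$ matrix units, and let the $Y_j$ be matrix units that leave only the identity permutation. The resulting polynomial $g$ is thus multilinear, scalar-valued, not identically zero, and alternating in $X_1,\dots,X_{d^2}$.

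An alternating multilinear function of $d^2$ matrices is a multiple of their determinant as vectors in $\mathbb R^{d^2}$. Left multiplication by $Q$ has trace $d\tr Q$ on this space. This gives Razmyslov's trace identity (see \cite{DF}):
\[
\sum_jg(X_1,\dots,QX_j,\dots,X_{d^2};\dots)=d\,\tr(Q)\,g .
\]
The left side is again alternating and multilinear in the $X_j$, so the identity can be iterated. Hence $g$ times any polynomial in the traces $\tr P^j$ is an ordinary noncommutative polynomial in $P$ and the arguments of $g$.

By the Cayley--Hamilton theorem and Newton's identities, $\adj(\I-P)$ is a polynomial in $P$ and these traces. So $g^2\adj(\I-P)$ is an ordinary noncommutative polynomial too. Sum it over all substitutions of words of length at most $d^2$ in $P$ and the $E_i$ for the arguments of $g$. We obtain a polynomial in $P$ and the $E_i$, depending only on $d$ and $n'$, whose value is
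\[
\Big(\sum g^2\Big)\tau\,\one\mu\tp .
\]
The span of the words of length at most $j$ grows with $j$ until it is the generated algebra, so the words used here span all matrices. By multilinearity, $\sum g^2>0$.

Finally, use $\sum_iE_i=\I$ and $E_iE_j=1_{i=j}E_i$ to write the polynomial as a linear combination of products $E_{i_0}PE_{i_1}\cdots PE_{i_t}$. The $(y,z)$ entry of such a product is $\Pr_y(x_0=i_0,\dots,x_t=i_t,\ y_t=z)$. The coefficients are therefore the required weights.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

In Parts (1) and (2) we fix a simulation, drop its index and condition on $\cF_{k-1}$. We write $\|\cdot\|_q$ for conditional $L^q$ norms, with $q\le8$. The symbol $\kappa(m)$ denotes a bounded deterministic function tending to zero, which may change from line to line. Splitting the sums at a large fixed length shows that
\begin{equation}\label{eq:kappa}
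\sum_k\kappa(M_k)M_k^2=o(M^2),\qquad\text{and}\qquad\sum_k\kappa(M_k)M_k=o(M)\ \text{ if }K=o(M).
\end{equation}

\paragraph{Part (1): exact centering.}
We have $R^4\ell\le m$ and $\nu\ge m/(2\ell)$, and the last time index used in $J$ is $m$. Let $\mathcal G_u$ be the latent history up to time $t_u$. By \eqref{eq:rule} and the Markov property of the latent chain, for every $0\le j<\nu$,
\[
\E\Big[\sum_tw_{u,t}\,e_{x_{t_u+t+j}}\Bigm|\mathcal G_u\Big]=\E[\sigma_u\mid\mathcal G_u]\,p,\qquad\E[\sigma_u\mid\mathcal G_u]\ge c_0R^{-1/2}.
\]
Since $|\sigma_u|\le R^{-1/2}$, all $\omega_u$ are nonnegative. Write $\omega=\omega_{R+1}$, so that $\sum_{u\le R}\omega_u\sigma_u=1-\omega$. Then
\begin{equation}\label{eq:centered}
\E[J\mid\mathcal G_1]=\alpha\nu p,\qquad\alpha=\E[1-\omega\mid\mathcal G_1]\in[1-e^{-c_0\sqrt R},1].
\end{equation}
The matrix $W$ is $\mathcal G_1$-measurable and $WD^{-1}p=W\one=0$. Hence $\psi(\bar V)$ has conditional mean zero.

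\paragraph{Part (2): long simulations.}
For integer $q$ and $|\sigma|\le1$ we have $(1-\sigma)^q\le1-q\sigma+c_q\sigma^2$. Conditioning successively gives
\[
\|\omega_u\|_q\le c\exp\big(-c_0(u-1)R^{-1/2}\big).
\]
In particular, $\|\omega\|_q\le\kappa(m)$. Let $\chi=\sum_{t=1}^me_{x_t}$. Each inner sum in $J$ differs from $\chi$ by $O(R^4)$. Therefore $J=(1-\omega)\chi+r$, with
\[
\|r\|_q\le cR^4R^{-1/2}\sum_u\|\omega_u\|_q\le cR^{9/2}\le cm^{9/20}.
\]
Lemma \ref{lem:moments} gives $\|\chi-mp\|_q\le c\sqrt m$. By H\"older's inequality,
\begin{equation}\label{eq:J}
\|J-mp\|_4\le\kappa(m)m,\qquad\|J-(\one\tp J)p\|_2\le c\sqrt m .
\end{equation}

For large $m$ we have $b\ge R^4/2$. The symmetrized transition frequencies of $x_0,\dots,x_b$ are within $cb^{-1/2}$ of $X$ in $L^4$. They lie outside a fixed small neighborhood of $X$ with probability at most $cb^{-2}$. Inside that neighborhood, $W=\cI(\hat T)$ is a Lipschitz function of them. Since always $\|W\|\le R$, we get $\E\|W-\cI(T)\|^4\le cR^4b^{-2}\le cR^{-4}$. Thus $\|W-\cI(T)\|_4\le\kappa(m)$.

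From $W\one=0$ and \eqref{eq:linear},
\[
\psi(\bar V)=-WD^{-1}\big((1-\omega)(\chi-mp)+r\big),\qquad N=-\cI(T)D^{-1}(\chi-mp)+O(1).
\]
Another application of H\"older's inequality yields
\begin{equation}\label{eq:psiN}
\|\psi(\bar V)-N\|_2\le\kappa(m)\sqrt m,\qquad\|\psi(\bar V)\|_2\le c\sqrt m .
\end{equation}

Next, $p_i/p_i(\bar V+\delta)=e^{\delta_i}\sum_jp_je^{-\delta_j}$, so
\[
\nabla\psi(\bar V)=-W\diag(J)D^{-1}(\I-\one p\tp).
\]
By \eqref{eq:centered}, its mean is $-mH^k$ with $H^k=\E[\alpha\nu W]/m$. By \eqref{eq:J} and the bound on $W$,
\begin{equation}\label{eq:jac}
\|\nabla\psi(\bar V)+m\cI(T)\|_2\le\kappa(m)m,\qquad\|H^k-\cI(T)\|\le\kappa(m).
\end{equation}
The matrix $H^k$ is symmetric and annihilates $\one$. It satisfies $H^k\ge cA^k$: for large $m$ by \eqref{eq:jac}, and for bounded $m$ because $W\ge A^k/R$. Finally, the second derivatives of $\psi$ on $\|V-\bar V\|\le1$ are at most $c\|W\|\|J\|$, which has mean at most $cm$.

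\paragraph{Part (3): the preliminary estimate.}
Put $\beta_k=(q^k)\tp\bar\pi\in[\min_i\bar\pi_i,1]$. Then $\diag(q^k)\bar\pi=\beta_kp^k$, and
\[
B\bar\pi=\frac1M\sum_k\beta_k\big(J^k-(\one\tp J^k)p^k\big).
\]
The terms are martingale differences by \eqref{eq:centered}, so $B\bar\pi=O_p(M^{-1/2})$ by \eqref{eq:J}.

Let $\bar B$ be obtained from $B$ by replacing $J^k$ with $\E[J^k\mid\cF_{k-1}]=m_kp^k$, where $m_k\ge cM_k$. By \eqref{eq:J} and \eqref{eq:kappa}, $B-\bar B=o_p(1)$. For $z\in\HH$ and $u_i=z_i/\bar\pi_i$,
\[
-u\tp\bar Bz=\frac1M\sum_km_k\beta_k\operatorname{Var}_{p^k}(u)\ge c\,u\tp\bar A_Mu\ge c\lambda_M\|u\|^2,
\]
where the last step uses $\bar\pi\tp u=0$. Since $\one\tp B=0$, the matrix $B$ maps into $\HH$. With probability tending to one it is invertible on $\HH$, with an inverse of size $O_p(1)$. The system in Step 3 then has the unique solution $\bar\pi-(B|_\HH)^{-1}B\bar\pi$. Hence $V^0-\bar V=O_p(M^{-1/2})$.

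\paragraph{Part (4): the Newton step.}
By Part (1) and \eqref{eq:psiN}, $\Psi(\bar V)=O_p(\sqrt M)$. By \eqref{eq:jac} and \eqref{eq:kappa}, $-\nabla\Psi(\bar V)/M=H_M+o_p(1)$. We have $H_M\ge c\bar A_M$, and the second derivatives of $\Psi$ are $O_p(M)$ near $\bar V$. Also, $\nabla\Psi$ annihilates $\one$ and maps into $\HH$. Taylor's theorem about $V^0$ now gives, with probability tending to one,
\[
V^*-\bar V=-\big(\nabla\Psi(V^0)\big)^+\big(\Psi(\bar V)+O_p(1)\big).
\]
This proves the first claim.

If $K=o(M)$, then \eqref{eq:jac} and \eqref{eq:kappa} give $H_M-\cI_M\to0$. The differences $\psi_k(\bar V)-N_k$ are martingale differences, so \eqref{eq:psiN} and \eqref{eq:kappa} give $M^{-1/2}\Psi(\bar V)=\xi_M+o_p(1)$. This proves the third claim.

\paragraph{Part (5): normality for arbitrary $K$.}
The norm of $\psi_k(\bar V)$ is bounded by a deterministic function of $M_k$. Choose $a_M\to\infty$ so slowly that this bound is at most $M^{1/4}$ whenever $M_k\le a_M$. For $M_k>a_M$, replace $\psi_k(\bar V)$ by $N_k$. By \eqref{eq:psiN}, this changes $M^{-1/2}\Psi(\bar V)$ by $o(1)$ in $L^2$.

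The new sum is a martingale array with one increment for each short simulation and $M_k$ increments for each long one. All increments are at most $cM^{-1/4}$. For a long simulation, before scaling, the conditional covariances sum to $\E[\psi_k(\bar V)\psi_k(\bar V)\tp\mid\cF_{k-1}]$ up to an $L^1$ error of at most $\kappa(M_k)M_k$, by Lemma \ref{lem:moments} and \eqref{eq:psiN}. The total conditional covariance is thus $\Sigma_M+o_p(1)$. The central limit theorem quoted in Appendix \ref{app:tmu} proves the second claim.

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

It suffices to treat $m=n-2$, since shorter paths are marginals. Fix a starting state $x$. For a positive distribution $p$, let $\mathcal R(p)$ be the affine space of real matrices $T$ with $T\one=\one$ and $\diag(p)T$ symmetric. Let $\Phi_x(T)$ be the vector of the products $T^\gamma$ over all walks $\gamma$ of $m$ steps from $x$. We show that the linear span of $\Phi_x(\mathcal R(p))$ does not depend on $p$, and then construct the designs.

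\paragraph{Part (1): reduced walks.}
Put $G=T-\I$. Every linear functional of $\Phi_x(T)$ is a combination of products $G^\gamma$ over walks of at most $m$ steps from $x$. Call a walk \emph{reduced} if it never makes a loop at its final state $y$. Such a loop can be moved to the end of the walk and replaced using $G_{yy}=-\sum_{j\ne y}G_{yj}$, which lowers the number of loops. So the functional is a combination of reduced walks, with coefficients that do not depend on $p$.

On $\mathcal R(p)$ we have $G_{ij}=Y_{ij}/p_i$. Here the $Y_{ij}=Y_{ji}$, $i\ne j$, are free variables, and $Y_{ii}=-\sum_{j\ne i}Y_{ij}$. The undirected multigraph $\Gamma$ of a walk from $x$ determines its endpoint and its number $\alpha_i(\Gamma)$ of departures from each state. The functional therefore equals
\[
\sum_\Gamma c_\Gamma\Big(\prod_ip_i^{-\alpha_i(\Gamma)}\Big)Y^\Gamma,
\]
where $\Gamma$ ranges over the multigraphs of reduced walks and $c_\Gamma$ does not depend on $p$. We prove next that these polynomials $Y^\Gamma$ are linearly independent. A functional that vanishes for one $p$ then has all $c_\Gamma=0$, and so vanishes for every $p$.

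\paragraph{Part (2): linear independence.}
Describe $\Gamma$ by its loopless part $\Gamma_0$ and the numbers $r_i$ of loops, and put $|r|=\sum_ir_i$. Always count $x$ as a vertex. The \emph{size} of $\Gamma$ is the number of vertices of $\Gamma_0$ plus $|r|$. It is at most $m+1=n-1$.

Expand $Y^\Gamma$ in the free variables, and view each monomial as a multigraph. The number of vertices of a monomial is at most the size of $\Gamma$. Equality holds exactly when the monomial is obtained from $\Gamma_0$ by attaching, at each $i$, $r_i$ edges to new vertices, all distinct. Each such monomial has coefficient $(-1)^{|r|}\prod_ir_i!$.

Suppose that $\sum_\Gamma b_\Gamma Y^\Gamma=0$, and let $s$ be the largest size with a nonzero coefficient. Consider the monomials with $s$ vertices. A \emph{leaf} is a vertex of degree one other than $x$. The \emph{core} of a monomial is what remains after deleting its leaves once. The only possible leaf of $\Gamma_0$ is its endpoint $y$, and $r_y=0$. There are two cases.
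\begin{description}
\item[Case (i).] If $y$ is not a leaf of $\Gamma_0$, the core is $\Gamma_0$, and no leaf is attached to its endpoint.
\item[Case (ii).] If $y$ is a leaf with neighbor $z$, the core is $\Gamma_0$ without the edge $zy$. Its endpoint is $z$, and $r_z+1\ge1$ leaves are attached there.
\end{description}
Thus the monomial determines the case, the core and $r$. In Case (i) it determines $\Gamma$, so $b_\Gamma=0$.

In Case (ii), fix the core and $r$, and write $b_y$ for the coefficient belonging to the endpoint $y$. Any of the $r_z+1$ leaves at $z$ can be the endpoint. There are $n-s+|r|+1\ge|r|+2$ states outside the core. Every set $S$ of $r_z+1$ of them therefore occurs as the set of leaves at $z$, which gives $\sum_{y\in S}b_y=0$. These sets are proper subsets, so exchanging one element shows that all $b_y$ are equal, and hence zero. All coefficients of size $s$ vanish, a contradiction.

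\paragraph{Part (3): the two designs.}
Let $\mathcal L$ be the common span. Since $\Phi_x$ is polynomial, every relatively open subset of $\mathcal R(\bar\pi)$ yields this span. Choose positive matrices $T_1,\dots,T_N\in\mathcal R(\bar\pi)$, within $\eta/2$ of $\one\bar\pi\tp$, whose path laws form a basis of $\mathcal L$. For $\pi'$ near $\bar\pi$, put
\[
T'_j=\I+\diag(\bar\pi_i/\pi'_i)\,(T_j-\I)\in\mathcal R(\pi').
\]
These matrices are positive and close to the $T_j$. Their path laws lie in $\mathcal L$, and so again form a basis. By continuity,
\[
\frac1N\sum_j\Phi_x(T_j)=\sum_j\beta_j\Phi_x(T'_j)\qquad\text{with all }\beta_j>0 .
\]
Summing over paths gives $\sum_j\beta_j=1$.

Carry out this construction for every $x$. In the first design, a simulation started at $x$ uses $T_j$ with probability $1/N$. In the second, it uses $T'_j$ with probability $\beta_j$. Given the observed past, each trajectory has the same law under both designs, and hence so do the complete data.

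\end{document}
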